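\documentclass[12pt]{article}

\usepackage[margin = 1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsfonts, amsmath, amssymb, amsthm, hyperref}
\usepackage[title]{appendix}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Bayes-optimal prediction in large-scale multivariate linear regression with nearly exponentially many features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
We study prediction for a new subject when $q$ outcomes are regressed on $p$ features using the same $n$ subjects, and $p$ may far exceed $n$. Each feature has its own unknown distribution of effects across the outcomes. These $p$ distributions are in general not identifiable, however large $q$ is. We show that one can nevertheless predict asymptotically as well as the Bayes rule that knows all of them and is trained on $n - o(n)$ subjects, if and only if $\log p = o(n)$. The result needs no sparsity, no parametric form for the effects and no condition on the correlations between the normally distributed features. It allows correlated errors. The number of outcomes required is polynomial in $n$ and linear in $p$, and some power of $p$ is necessary. For normal effects, one tuning-free semidefinite program attains the oracle risk at every signal-to-noise ratio once the effective number of outcomes is large compared with $n$.
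\end{abstract}

\section{Introduction} \label{introduction}

This paper concerns multivariate regression problems in which a very large number $q$ of outcomes is measured on the same $n$ subjects, and the number $p$ of features may also be much larger than $n$. Imputing the expression of many genes from many genetic markers is a typical example.

The task is to predict the outcome vector $Y_0 \in \mathbb{R}^q$ of a new subject from its features $X_0 \in \mathbb{R}^p$ and from training pairs $(X_i, Y_i)$, $i = 1, \ldots, n$. We assume that
\begin{equation} \label{setup}
  Y_i = B^\top X_i + \epsilon_i, \quad X_i \sim N(0, \Gamma), \quad \epsilon_i \sim N(0, \Sigma), \quad i = 0, \ldots, n,
\end{equation}
where the $p \times q$ matrix $B$, the $X_i$ and the $\epsilon_i$ are mutually independent. Both $\Gamma$ and $\Sigma$ are unknown and may be singular. The features are scaled so that $\Gamma_{jj} \le 1$. The errors have a common variance $\sigma^2 > 0$, and $\lambda_1$ denotes the largest eigenvalue of $\Sigma / \sigma^2$.

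For $p < n$, \citet{wang2021linear} borrowed strength across outcomes by shrinking the least squares coefficients of each feature. Their shrinkage factors depend on $X_0$ and minimize an unbiased risk estimate. They closed with two questions. One is whether a semiparametric model can go beyond linear rules without the curse of dimensionality that affects fully nonparametric empirical Bayes \citep{wang2021nonparametric}. The other, posed as an open problem, is how to build tuning-free procedures when $p$ is comparable to or larger than $n$.

We address both questions in the empirical Bayes model
\begin{equation} \label{prior}
  B_{jk} \sim G_j \ \text{ independently}, \quad j = 1, \ldots, p, \quad k = 1, \ldots, q,
\end{equation}
where $G_1, \ldots, G_p$ are unknown distributions with mean zero and variances $\theta_1, \ldots, \theta_p$. One feature may be irrelevant, another may have a small effect on every outcome, and a third may have a large effect on a few. This is a stronger assumption than that of \citet{wang2021linear}, who treat $B$ as fixed. We show that independence across features cannot be dropped even when $p = 2n$.

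The difficulty is that all outcomes share one design. Let $x_j$ be the vector of training values of feature $j$. Infinitely many outcomes reveal only the law of $\sum_j B_{jk} x_j$ plus noise. \citet{rao1971} showed that $n$ suitable linear forms can identify up to $n(n+1)/2$ independent variables, and \citet{bonhomme2010} gave estimators in that range. For larger $p$ the matrices $x_j x_j^\top$ are linearly dependent, so even normal $G_j$ are not identified. Priors that fit the training subjects equally well can then give different predictions at $X_0$.

Existing theory works under other conditions. Guarantees for the group lasso require sparsity together with restricted eigenvalue or incoherence conditions \citep{lounici2011, obozinski2011}. For normal $G_j$, \citet{bala2013} and \citet{fengler2021} estimate a sparse vector of variances under incoherent or isotropic designs. \citet{jin2024} learn an optimal ridge penalty when each task has its own design and $p$ is proportional to $n$. Nonparametric empirical Bayes theory for a single regression concerns one prior shared by all features \citep{mukherjee2023, fan2023}.

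We show that identification is unnecessary. Given polynomially many outcomes, the Bayes risk under \eqref{prior} can be attained, at the cost of a vanishing fraction of the subjects, exactly when $\log p = o(n)$. To our knowledge this is new even for normal $G_j$. In that case we also give a polynomial-time predictor that has no tuning parameters and needs far fewer outcomes.

\section{Method} \label{method}

We measure the performance of a predictor $\hat{Y}_0$ by the compound risk
\[
  R(\hat{Y}_0) = \frac{1}{q} E \Vert Y_0 - \hat{Y}_0 \Vert^2,
\]
where the expectation is over features, coefficients and errors. The benchmark is the oracle that knows $G = G_1 \otimes \cdots \otimes G_p$ and $\sigma$. With $m$ training subjects its risk is
\[
  R^\star_m = E \{ Y_{01} - E( Y_{01} \mid X_0, \ldots, X_m, Y_{11}, \ldots, Y_{m1} ) \}^2,
\]
which is nonincreasing in $m$. No rule that treats the outcomes separately has risk below $R^\star_n$. When $\Sigma$ is diagonal, no predictor of any kind does.

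Both of our predictors place $X_0$ in a small batch. Fix $N < n/2$, to be given below as a function of $n$ and $p$. Discard the outcomes of the last $N - 1$ training subjects. List their feature vectors together with $X_0$, in uniformly random order, as the rows of an $N \times p$ matrix $\widetilde{X}$ with columns $\tilde{x}_j$. The other $m = n - N + 1$ subjects give an $m \times p$ design $X$ with columns $x_j$, and outcome vectors $y_1, \ldots, y_q \in \mathbb{R}^m$.

A decision rule is a map $\delta : \mathbb{R}^m \to \mathbb{R}^N$, and we predict $Y_{0k}$ by the coordinate of $\delta(y_k)$ that corresponds to $X_0$. By exchangeability, the risk at $X_0$ equals the expected average loss over the batch. Given the features, the risk of a fixed rule is
\begin{equation} \label{loss}
  L(\delta; G, \sigma) = \sigma^2 + \frac{1}{N} E \Vert \widetilde{X} \beta - \delta(X \beta + \sigma e) \Vert^2,
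  \quad \beta \sim G, \quad e \sim N(0, I_m).
\end{equation}
We write $P_{G, \sigma}$ for the law of $X \beta + \sigma e$. Because \eqref{loss} is in general not determined by $P_{G, \sigma}$, it has no unbiased estimate. We therefore minimize the largest risk that is compatible with the data.

Our first predictor is semiparametric. For a constant $\tau \ge 1$, let
\[
  \mathcal{G}_\tau = \Big\{ (G, \sigma) : \int b \, dG_j(b) = 0 \text{ for all } j, \quad \sum_{j=1}^p \int (\cosh b - 1) \, dG_j(b) \le \tau, \quad 1 \le \sigma^2 \le \tau \Big\}.
\]
The middle condition bounds the total signal, since it gives $\sum_j \theta_j \le 2 \tau$, and it imposes exponential tails. It holds, for example, whenever $|B_{jk}| \le 1$ and $\sum_j \theta_j \le \tau$. It places no limit on the number of relevant features. Put $\eta = n^{-25}$, and let $\mathcal{A}$ be the event that $\Vert x_j \Vert^2 + \Vert \tilde{x}_j \Vert^2 \le 4n$ for all $j$. Outside $\mathcal{A}$ we predict zero. On $\mathcal{A}$ we proceed as follows.
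\begin{enumerate}
\item Let $\mathcal{N}$ be a smallest $\eta$-net of the family $\{ P_{G, \sigma} : (G, \sigma) \in \mathcal{G}_\tau \}$ in total variation. Choose $\hat{P} \in \mathcal{N}$ to minimize $\max_A | \hat{P}(A) - q^{-1} \sum_k 1(y_k \in A) |$, where $A$ ranges over the sets on which one density from $\mathcal{N}$ exceeds another. This is the estimator of \citet{yatracos1985}.
\item Form the confidence set $\mathcal{C} = \{ (G', \sigma') \in \mathcal{G}_\tau : \TV(P_{G', \sigma'}, \hat{P}) \le 5 \eta \}$.
\item Use the rule
\begin{equation} \label{semi}
  \hat{\delta} = \argmin_{\delta \in \Delta} \sup_{(G', \sigma') \in \mathcal{C}} L(\delta; G', \sigma').
\end{equation}
\end{enumerate}
Here $\Delta$ consists of the maps with $\Vert \delta(y) \Vert \le n^2$ that depend on $y$ only through its coordinatewise rounding to the grid $n^{-4} \mathbb{Z} \cap [-n, n]$. This set is finite-dimensional and compact, so the minimum is attained. Ties are broken in a fixed way, so that $\hat{\delta}$ depends on the outcomes only through $\hat{P}$.

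Our second predictor uses a linear rule $\delta(y) = A y$. Its risk is
\[
  L(A; G, \sigma) = \sigma^2 \Big( 1 + \frac{\Vert A \Vert_F^2}{N} \Big) + \sum_{j=1}^p \theta_j \frac{\Vert \tilde{x}_j - A x_j \Vert^2}{N}.
\]
Let $S = q^{-1} \sum_k y_k y_k^\top$, whose mean given the features is $K = \sigma^2 I + \sum_j \theta_j x_j x_j^\top$. We define $\hat{A}$ by the semidefinite program
\begin{equation} \label{linear}
  \begin{aligned}
    (\hat{A}, \hat{H}) = \argmin_{A, \, H \succeq 0} \ \tr(H S) \quad \text{subject to} \quad
    & N^{-1} \Vert \tilde{x}_j - A x_j \Vert^2 \le x_j^\top H x_j \ \text{ for all } j, \\
    & 1 + N^{-1} \Vert A \Vert_F^2 \le \tr H.
  \end{aligned}
\end{equation}
Weighting the constraints by $\theta_j$ and $\sigma^2$ and adding them shows that every feasible pair satisfies
\begin{equation} \label{conservative}
  L(A; G, \sigma) \le \tr(H K).
\end{equation}
Thus \eqref{linear} optimizes jointly over a rule and a conservative estimate of its risk. It needs no knowledge of $\tau$, $\sigma$, $\Gamma$ or $\Sigma$.

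Minimizing the worst Bayes risk over a set of priors is a classical idea \citep{berger1985}. \citet{ignatiadis2022} localize the prior through a confidence set for the marginal law, and \citet{juditsky2018} design linear rules by semidefinite programming. From \citet{wang2021linear} we take the idea of letting the fitted rule depend on $X_0$. The new point is that the worst case in \eqref{semi} and \eqref{linear} costs almost nothing.

\section{Theoretical properties} \label{theory}

Throughout, $n \ge 3$. All proofs are in the appendix.

\subsection{Theoretical results for the semiparametric predictor}

Our main result compares \eqref{semi} with the oracle.

\begin{theorem} \label{theorem1}
  Let $\gamma = \{ (\log p + n^{1/2} \log^2 n) / n \}^{1/3}$ and $N = \lceil \gamma n \rceil$. There are constants $c, C > 0$ depending only on $\tau$ such that the following holds. If $\gamma \le c$ and $q / \lambda_1 \ge p n^{60}$, then for every $\Gamma$ and every $(G, \sigma) \in \mathcal{G}_\tau$ the predictor \eqref{semi} satisfies
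  \[
    R(\hat{Y}_0) \le R^\star_{n - 2N} + C \gamma.
  \]
\end{theorem}

As in \citet{wang2021linear}, correlation between the outcomes enters through a largest eigenvalue, and $q / \lambda_1$ acts as an effective number of outcomes. We have made no attempt to reduce the exponent 60.

To see why the theorem holds, hold out $N$ of the $m$ subjects for validation, and let $\phi$ be the oracle's estimate from the remaining ones. All priors in $\mathcal{C}$ give $\phi$ nearly the same validation risk, because that risk is observable. It is therefore enough to show that the batch risk and the validation risk of $\phi$ are close for all of these priors at once. This is a two-sample comparison in the manner of \citet{vapnik1998}, but $\mathcal{C}$ is far too large for a union bound.

The comparison depends on the prior mainly through the covariances $E \{ \beta_j \phi(y) \}$. If $\beta_j$ is normal, Stein's lemma confines this vector to a line determined by the law of $y$. We prove that for any $G_j$ it lies essentially in a subspace of dimension $O(n^{1/2} \log^2 n)$, again determined by the law of $y$. A union bound over $p$ such subspaces is affordable when $\log p = o(n)$.

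\subsection{Theoretical results for the linear predictor}

When the $G_j$ are normal, the oracle is ridge regression with a separate penalty $\sigma^2 / \theta_j$ for each feature. The program \eqref{linear} matches it without any bound on the signal.

\begin{theorem} \label{theorem2}
  Let $\gamma = \{ \log(n + p) / n \}^{1/3}$ and $N = \lceil \gamma n \rceil$. There are absolute constants $c, C > 0$ such that the following holds. If $\gamma \le c$ and $n \lambda_1 / q \le c$, then for every $\Gamma$, every $\sigma > 0$ and all $G_j = N(0, \theta_j)$ with $\theta_j \ge 0$, the predictor \eqref{linear} satisfies
  \[
    R(\hat{Y}_0) \le \Big\{ 1 + C \gamma + C \Big( \frac{n \lambda_1}{q} \Big)^{1/2} \Big\} R^\star_{n - 2N}.
  \]
\end{theorem}

For example, suppose that $s$ of the $\theta_j$ are nonzero. Least squares on those features gives $R^\star_m \le \sigma^2 (m - 1) / (m - s - 1)$ for $m > s + 1$. If $s \le n/2$, $\log p = o(n)$ and $n \lambda_1 / q \to 0$, the risk of \eqref{linear} is then at most $\{ 2 + o(1) \} \sigma^2$. This holds however strong the signal and however collinear the features.

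For normal effects with a bounded signal-to-noise ratio, the $2N$ subjects withheld from the oracle do not matter.

\begin{prop} \label{prop1}
  If $G_j = N(0, \theta_j)$ and $\nu = 1 + \sum_j \theta_j \Gamma_{jj} / \sigma^2$, then $R^\star_m \le (n / m)^{3 \nu} R^\star_n$ for $1 \le m \le n$.
\end{prop}

\subsection{Lower bounds}

No number of outcomes can compensate for exponentially many features, or for unknown dependence between the effects of different features.

\begin{theorem} \label{theorem3}
  Let $\Sigma = I$ and let $q$ be arbitrary.
  \begin{enumerate}
  \item[(a)] Suppose that $p \ge 2n + \ell^2 4^{\lceil 2n / \ell \rceil}$ for an integer $\ell \ge 1$. There is a $\Gamma$ with unit diagonal such that every predictor, even one that knows $\Gamma$, has $R(\hat{Y}_0) \ge R^\star_n + 1 / (2560 \ell^2)$ for some normal $G_1, \ldots, G_p$ with $\sum_j \theta_j = 1$.
  \item[(b)] Let $p = 2n$ and $\Gamma = I$. In place of \eqref{prior}, let the columns of $B$ be independent $N(0, \Omega)$ vectors, and let the oracle know $\Omega$. Every predictor has $R(\hat{Y}_0) \ge R^\star_n + 1/40$ for some $\Omega$ of trace one.
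  \end{enumerate}
\end{theorem}

Together, these results locate the threshold.

\begin{cor} \label{cor1}
  Fix $\tau \ge 1$ and let $n \to \infty$ with $q \ge p n^{60}$. There exist predictors and integers $n' \le n$ with $n' / n \to 1$ such that
  \[
    \limsup_{n \to \infty} \ \sup \{ R(\hat{Y}_0) - R^\star_{n'} \} \le 0
  \]
  if and only if $\log p = o(n)$. The supremum is over $\Gamma$, $(G, \sigma) \in \mathcal{G}_\tau$ and error correlations with $q / \lambda_1 \ge p n^{60}$.
\end{cor}

The number of outcomes grows with $p$ in Theorem \ref{theorem1} but not in Theorem \ref{theorem2}. The next result shows that this difference is real.

\begin{theorem} \label{theorem4}
  Let $\Gamma = I$ and $\Sigma = I$, and let $n \to \infty$ with $\log p = o(n)$ and $n q \le p^{1/1000}$. Then every sequence of predictors satisfies
  \[
    \sup_{(G, 1) \in \mathcal{G}_1} \{ R(\hat{Y}_0) - R^\star_{\lceil n/2 \rceil} \} \ge 1 - o(1).
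  \]
\end{theorem}

\section{Discussion} \label{discussion}

With a shared design, estimating the prior and predicting with it are very different problems. The first becomes impossible once $p$ exceeds about $n^2 / 2$. The second remains solvable until $\log p$ is of order $n$.

Our results have several limitations. The predictor \eqref{semi} shows what is statistically possible, but it is not a practical algorithm, and it requires the bound $\tau$. The program \eqref{linear} has polynomial size, though we have not studied it numerically. For nonnormal effects the comparison is with $R^\star_{n - 2N}$, and we do not claim the same bound for $R^\star_n$.

We have determined the threshold but not the rate. For normal effects, bounded signal, $p \ge n^4$ and $q \to \infty$, our bounds place the minimax regret between the orders $(\log p / n)^2$ and $(\log p / n)^{1/3}$. Finding the correct exponent is open, as is the smallest $q$ for which Theorem \ref{theorem1} holds.

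\begin{appendices}

\section{Preliminary lemmas} \label{appendix:A}

In Appendices \ref{appendix:A} and \ref{appendix:B}, $C$ denotes constants that depend only on $\tau$. By taking $c$ small in Theorem \ref{theorem1}, we may assume that $n$ is large and $\log p \le n / 10$. A chi-square tail bound then gives $P(\mathcal{A}^c) \le e^{-n/2}$.

\begin{lemma} \label{tails}
  Let $(G, \sigma) \in \mathcal{G}_\tau$ and $\beta \sim G$. For any vectors $a_j$ of norm at most one, $E \cosh \Vert \sum_j \beta_j a_j \Vert \le e^{2 \tau}$. Given features in $\mathcal{A}$, the vector $y$ of values of one outcome on any subset of the subjects satisfies
  \[
    P( \Vert y \Vert > t ) \le C \exp \{ - t / (C n^{1/2}) \}.
  \]
  The same bound holds if the contribution of one feature is removed from $y$.
\end{lemma}

\begin{proof}
  Independent mean zero vectors $\xi_j$ in a Hilbert space satisfy $E \cosh \Vert \sum_j \xi_j \Vert \le \prod_j E ( e^{\Vert \xi_j \Vert} - \Vert \xi_j \Vert )$ \citep[Section 3]{pinelis1994}. The first claim follows because $e^t - 1 - t \le 2 (\cosh t - 1)$. For the others, take $a_j$ to be the feature columns divided by $2 n^{1/2}$, and add the normal noise.
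\end{proof}

\begin{lemma} \label{net}
  On $\mathcal{A}$, $\log |\mathcal{N}| \le p n^7$.
\end{lemma}

\begin{proof}
  Since $\sigma \ge 1$, changing one $G_j$ moves $P_{G, \sigma}$ in total variation by no more than it moves the law of $\Vert x_j \Vert \beta_j + N(0, 1)$. Replacing $\beta_j$ by $\beta_j 1(|\beta_j| \le n)$ moves this law by at most $C e^{-n}$, and confines $\Vert x_j \Vert \beta_j$ to $[-2 n^{3/2}, 2 n^{3/2}]$.

  Suppose that the $s$th moments of two laws on this interval differ by $d_s$. By the Hermite expansion and the Cauchy--Schwarz inequality, their convolutions with $N(0, 1)$ are within $(\sum_s d_s^2 / s!)^{1/2}$ in $L^1$. For $s > 40 n^3$ the summand is at most $4 (e / 10)^s$. Group the laws by their first $40 n^3$ moments, rounded to multiples of $e^{-n}$. This gives at most $\exp(C n^6 \log n)$ groups, each of diameter at most $C e^{-n}$ after convolution.

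  Do this for each $j$, and round $\sigma$ to a multiple of $e^{-n}$. Each resulting group of laws $P_{G, \sigma}$ has diameter at most $C (p + n) e^{-n} \le \eta$. One member from each group gives the net.
\end{proof}

The next lemma handles correlated outcomes. \citet{han2026} use a Brascamp--Lieb inequality for a similar purpose in the sequence model.

\begin{lemma} \label{hoeffding}
  Condition on the features. Let $F_k \in [0, 1]$ be a fixed function of $(Y_{0k}, \ldots, Y_{nk})$. Then $q^{-1} \sum_k (F_k - E F_k)$ is sub-Gaussian with variance proxy $\lambda_1 / (4q)$.
\end{lemma}

\begin{proof}
  Let $e_1, \ldots, e_q$ be standard normal vectors that are jointly normal with covariance at most $\lambda_1 I$. Theorem 1 of \citet{chen2015} states that $E \prod_k f_k(e_k) \le \prod_k \{ E f_k(e_k)^{\lambda_1} \}^{1 / \lambda_1}$ for nonnegative $f_k$. Take $e_k$ to be the standardized errors of outcome $k$, and let $f_k$ be the expectation of $\exp \{ t (F_k - E F_k) \}$ over the $k$th column of $B$. Jensen's inequality and Hoeffding's lemma bound the product by $\exp(q \lambda_1 t^2 / 8)$.
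\end{proof}

The last lemma replaces Stein's lemma. It allows the characteristic function of $\xi$ to vanish. Its bound is proportional to the variance, which lets us sum over exponentially many features. Write $\hat{\kappa}(t) = \int \kappa(b) e^{-itb} db$.

\begin{lemma} \label{fourier}
  Let $\xi$ have mean zero and variance $v$. Let $\kappa$ be continuous, with $\int (1 + |b|) |\kappa(b)| db \le M$ and $|\hat{\kappa}(t)| \le M e^{-t^2/2}$. Put $g(b) = E \kappa(b + \xi)$. If $\int (1 + |b|) |g(b)| db \le a \le M$, then
  \[
    | E \{ \xi \kappa(\xi) \} | \le C v a^{1/4} M^{3/4}.
  \]
\end{lemma}

\begin{proof}
  Let $\chi(t) = E e^{it\xi}$ and $D = \hat{\kappa} \chi'$. Fourier inversion gives $|E \{ \xi \kappa(\xi) \}| \le \int |D(t)| dt$. We have $\hat{g} = \hat{\kappa} \chi$ and
  \[
    |\hat{g}| \le a, \quad |\hat{g}'| \le a, \quad |\hat{\kappa}'| \le M, \quad |\chi'(t)| \le v |t|, \quad |1 - \chi(t)| \le v t^2 / 2.
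  \]
  If $v t^2 \le 1$, then $|\chi(t)| \ge 1/2$ and so $|D(t)| \le 2 a v |t|$. If $v t^2 > 1$, we use the identity
  \[
    D (\hat{g}' - D) = \hat{g} \, \hat{\kappa}' \chi'.
  \]
  It gives $|D|^2 \le a |D| + a M v |t|$, and hence
  \[
    |D(t)| \le a + (a M v |t|)^{1/2} \le v \{ a t^2 + (a M)^{1/2} |t|^{3/2} \}.
  \]
  In both cases $|D(t)| \le 2 v (a M)^{1/2} (1 + t^2)$. Also $|D(t)| \le v M |t| e^{-t^2/2}$. Integrating the geometric mean of these two bounds proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{theorem1}} \label{appendix:B}

Let $(G, \sigma)$ be the truth and define
\[
  \mathcal{C}^\star = \{ (G', \sigma') \in \mathcal{G}_\tau : \TV(P_{G', \sigma'}, P_{G, \sigma}) \le 10 \eta \}.
\]
With the features held fixed, we write $E_0$ and $E'$ for expectation over a single outcome under $(G, \sigma)$ and $(G', \sigma')$. The variances under $G'$ are $\theta_j'$. We will use the following consequence of the Cauchy--Schwarz inequality, valid for any two laws $P_1$ and $P_2$:
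\begin{equation} \label{tv}
  | E_{P_1} F - E_{P_2} F |^2 \le 2 \TV(P_1, P_2) \, ( E_{P_1} F^2 + E_{P_2} F^2 ).
\end{equation}

\paragraph{Step 1: reduction to a single rule.}
The event $\mathcal{A}^c$ contributes at most $C e^{-n/4}$ to the risk, because $E Y_{0k}^4 \le C$. Now fix features in $\mathcal{A}$. By Lemmas \ref{net} and \ref{hoeffding}, the empirical frequencies of all the sets used to define $\hat{P}$ are within $\eta$ of their probabilities, except with probability
\[
  2 |\mathcal{N}|^2 \exp( -2 q \eta^2 / \lambda_1 ) \le e^{-n}.
\]
Suppose that they are. A net point within $\eta$ of $P_{G, \sigma}$ then has criterion at most $2 \eta$, and so does $\hat{P}$. These two laws are therefore within $4 \eta$ of each other, and $\TV(\hat{P}, P_{G, \sigma}) \le 5 \eta$. Hence $(G, \sigma) \in \mathcal{C} \subset \mathcal{C}^\star$.

Let $\tilde{y}_k$ be the values of outcome $k$ on the batch. For $\delta \in \Delta$, the loss $N^{-1} \Vert \tilde{y}_k - \delta(y_k) \Vert^2$ exceeds its truncation at $4 n^4$ by at most $2 \Vert \tilde{y}_k \Vert^2 1( \Vert \tilde{y}_k \Vert > n^2 )$, whose mean is at most $C / n$. The rule $\hat{\delta}$ takes at most $|\mathcal{N}|$ values. By Lemma \ref{hoeffding}, the largest deviation of their average truncated losses from the corresponding means has expectation at most $C n^4 \{ \lambda_1 \log (2 |\mathcal{N}|) / q \}^{1/2} \le C / n$. Finally, $L \le C n^4$ on $\Delta \times \mathcal{G}_\tau$. It follows that
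\begin{equation} \label{reduction}
  R(\hat{Y}_0) \le E \Big\{ 1_{\mathcal{A}} \min_{\delta \in \Delta} \sup_{\mathcal{C}^\star} L(\delta; G', \sigma') \Big\} + C / n.
\end{equation}
It remains to exhibit one rule that performs well throughout $\mathcal{C}^\star$. This rule may depend on the true parameters.

\paragraph{Step 2: a regularized oracle.}
Write $X_i = \Gamma^{1/2} z_i$ with $z_i \sim N(0, I_p)$. Let $v_j$ be the $j$th column of $\Gamma^{1/2}$, so that $\Vert v_j \Vert \le 1$, and put $f = \sum_j \beta_j v_j$. Then $X_i^\top \beta = z_i^\top f$, and $E_0 \Vert f \Vert^4 \le C$ by Lemma \ref{tails}.

Let $\mathcal{I}$ be the first $n - 2N + 1$ subjects, $\mathcal{V}$ the next $N$, and $\mathcal{T}$ the batch. Let $Z_{\mathcal{V}}$ and $Z_{\mathcal{T}}$ be the corresponding matrices with rows $z_i^\top$. In the rest of this proof, $y$ and $x_j$ denote restrictions to $\mathcal{I}$. We condition on $(z_i)_{i \in \mathcal{I}}$ and assume that $\Vert x_j \Vert \le 2 n^{1/2}$ for all $j$, since otherwise $\mathcal{A}$ fails.

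Let $\mu(y) = E_0(f \mid y)$, and let $r = \lceil C_1 n^{1/2} \log n \rceil$ for a large constant $C_1$. Partition space into cubes of side $n^{-4}$ centered at the points with coordinates in $n^{-4} \mathbb{Z}$. Let $y^\circ$ be uniform on the cube containing $y$, and define
\[
  \phi(y) = E \big[ \mu(y^\circ) \, 1 \{ \Vert \mu(y^\circ) \Vert \le n^{1/2}, \ \Vert y^\circ \Vert \le r - 1 \} \mid y \big].
\]
Then $\Vert \phi \Vert \le n^{1/2}$, and $\phi(y) = 0$ for $\Vert y \Vert > r$. Since $r < n - 1$, the function $\phi$ depends only on the rounding used in $\Delta$, and it takes at most $\exp(6 n \log n)$ values.

Given $\beta$, the coordinates of $y$ are independent normal variables with variance at least one. Averaging such a density over intervals of length $n^{-4}$ changes it by at most $n^{-4}$ in $L^1$. So the laws of $(\beta, y)$ and $(\beta, y^\circ)$ are within $n^{-3}$ in total variation. By Jensen's inequality and \eqref{tv},
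\begin{align}
  E_0 \Vert f - \phi(y) \Vert^2
  & \le E_0 \Vert f - \mu(y) \Vert^2 + E_0 \big[ \Vert \mu(y) \Vert^2 1 \{ \Vert \mu(y) \Vert > n^{1/2} \text{ or } \Vert y \Vert > r - 1 \} \big] + C n^{-1/2} \nonumber \\
  & \le E_0 \Vert f - \mu(y) \Vert^2 + C n^{-1/2}. \label{oracle}
\end{align}
The last step uses $E_0 \Vert \mu(y) \Vert^4 \le C$ and Lemma \ref{tails}. In particular $E_0 \Vert \phi \Vert^2 \le C$, and so $E' \Vert \phi \Vert^2 \le C$ throughout $\mathcal{C}^\star$.

\paragraph{Step 3: the covariances lie near small subspaces.}
Define $w_j' = E' \{ \beta_j \phi(y) \}$. If $x_j = 0$, then $w_j' = 0$, and we let $\mathcal{U}_j$ be the span of $v_j$. Otherwise put $\omega_j = x_j / \Vert x_j \Vert$ and
\[
  \psi_j(b) = E_0 \phi(y + b \omega_j), \quad b \in \mathbb{R}.
\]
Let $s_0 = \lceil 40 \log n \rceil$. Let $\mathcal{U}_j$ be the span of $v_j$ and the derivatives $\psi_j^{(s)}(l)$, for integers $|l| \le 2r$ and $0 \le s < s_0$. This subspace has dimension at most $d = C n^{1/2} \log^2 n$. It does not depend on $(G', \sigma')$, $Z_{\mathcal{V}}$ or $Z_{\mathcal{T}}$. We claim that
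\begin{equation} \label{key}
  | u^\top w_j' | \le C n^{-3} \theta_j' \sup_y | u^\top \phi(y) |
  \quad \text{for all } u \perp \mathcal{U}_j \text{ and } (G', \sigma') \in \mathcal{C}^\star.
\end{equation}

To prove this, let $h = u^\top \phi$, scaled so that $\sup |h| = 1$. We apply Lemma \ref{fourier} with
\[
  \xi = \Vert x_j \Vert \beta_j, \quad \kappa(b) = E' h(y - \beta_j x_j + b \omega_j).
\]
Because $\beta_j$ is independent of $y - \beta_j x_j$,
\[
  g(b) = E' h(y + b \omega_j), \quad u^\top w_j' = \Vert x_j \Vert^{-1} E' \{ \xi \kappa(\xi) \}.
\]
The integral of $|h|$ along any line is at most $2r$. Integrating out the noise in direction $\omega_j$ shows that $\kappa$ is the convolution of the $N(0, \sigma'^2)$ density with a function of $L^1$ norm at most $2r$. So $\kappa$ is continuous and $|\hat{\kappa}(t)| \le 2 r e^{-t^2/2}$. Moreover,
\[
  \int (1 + |b|) |\kappa(b)| db \le 2r ( 1 + r + E' \Vert y - \beta_j x_j \Vert ) \le n^2,
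\]
so we may take $M = n^2$.

Next we bound $g$. The function $u^\top \psi_j$ is the convolution of the $N(0, \sigma^2)$ density with a function bounded by one, so its $s$th derivative is bounded by $(s!)^{1/2}$. Since $u \perp \mathcal{U}_j$, its derivatives of order less than $s_0$ vanish at every integer in $[-2r, 2r]$. Taylor's theorem gives $|u^\top \psi_j| \le 2^{-s_0} \le \eta$ on that interval. By the definition of $\mathcal{C}^\star$, it follows that $|g| \le 21 \eta$ there.

For $|b| > 2r$, Lemma \ref{tails} gives $|g(b)| \le P'( \Vert y \Vert \ge |b| / 2 ) \le C \exp \{ -|b| / (C n^{1/2}) \}$. For $C_1$ large enough, the two ranges together give $\int (1 + |b|) |g(b)| db \le n^{-22}$. Lemma \ref{fourier} now yields $|u^\top w_j'| \le C \Vert x_j \Vert \theta_j' n^{-4}$, which proves \eqref{key}.

\paragraph{Step 4: from validation risk to batch risk.}
Let $\Pi_j$ be the orthogonal projection onto $\mathcal{U}_j$, and define
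\[
  \Xi = N^{-1} ( Z_{\mathcal{T}}^\top Z_{\mathcal{T}} - Z_{\mathcal{V}}^\top Z_{\mathcal{V}} ),
  \quad
  \zeta = \max_j \Vert \Pi_j \Xi \Pi_j \Vert_{\mathrm{op}}.
\]
The sample covariance of $N$ standard normal vectors in $\mathbb{R}^d$ is within $C [ \{ (d + t) / N \}^{1/2} + (d + t) / N ]$ of the identity in operator norm, except with probability $2 e^{-t}$ \citep[Theorem 4.6.1]{vershynin2018}. Since $(d + \log p) / N \le C \gamma^2$, a union bound over $j$ gives $E \zeta \le C \gamma$.

Let $\mathcal{B}$ be the event that $\Vert Z_{\mathcal{T}} a \Vert^2 + \Vert Z_{\mathcal{V}} a \Vert^2 \le n^3$ for every vector $a$ of the form $\phi(y)$ or $(I - \Pi_j) \phi(y)$. There are at most $(p + 1) \exp(6 n \log n)$ such vectors, each of norm at most $n^{1/2}$, so $P(\mathcal{B}^c) \le e^{-n}$. The contribution of $\mathcal{B}^c$ to \eqref{reduction} is therefore at most $C / n$.

On $\mathcal{A} \cap \mathcal{B}$ the rule $\delta^\circ = Z_{\mathcal{T}} \phi$ belongs to $\Delta$. For $(G', \sigma') \in \mathcal{C}^\star$, consider the validation risk
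\[
  V(G', \sigma') = N^{-1} E' \Vert y_{\mathcal{V}} - Z_{\mathcal{V}} \phi(y) \Vert^2 = \sigma'^2 + N^{-1} E' \Vert Z_{\mathcal{V}} (f - \phi) \Vert^2.
\]
This is an expectation under $P_{G', \sigma'}$ of a function with second moment at most $C n^6$. By \eqref{tv}, $V(G', \sigma') \le V(G, \sigma) + C / n$. Expanding the squares gives
\begin{equation} \label{three}
  L(\delta^\circ; G', \sigma') - V(G', \sigma') = \sum_j \theta_j' v_j^\top \Xi v_j - 2 \sum_j v_j^\top \Xi w_j' + E' ( \phi^\top \Xi \phi ).
\end{equation}
The first term is at most $2 \tau \zeta$, because $v_j \in \mathcal{U}_j$. The third is at most $|E_0 (\phi^\top \Xi \phi)| + C / n$, because $|\phi^\top \Xi \phi| \le n^3$.

For the second term, split $w_j'$ into $\Pi_j w_j'$ and $(I - \Pi_j) w_j'$. Features with $\theta_j' = 0$ contribute nothing. The remaining variables $\beta_j / \theta_j'^{1/2}$ are orthonormal, so Bessel's inequality gives $\sum_j \Vert w_j' \Vert^2 / \theta_j' \le E' \Vert \phi \Vert^2 \le C$. Hence
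\[
  \sum_j | v_j^\top \Xi \Pi_j w_j' | \le \zeta \sum_j \Vert w_j' \Vert \le \zeta \Big( \sum_j \theta_j' \Big)^{1/2} \Big( \sum_j \Vert w_j' \Vert^2 / \theta_j' \Big)^{1/2} \le C \zeta.
\]
For the other part, apply \eqref{key} with $u = (I - \Pi_j) \Xi v_j$. On $\mathcal{A} \cap \mathcal{B}$ we have $\sup_y |u^\top \phi(y)| \le 2 n^2$, so
\[
  \sum_j | v_j^\top \Xi (I - \Pi_j) w_j' | \le C n^{-1} \sum_j \theta_j' \le C / n.
\]
Substituting these bounds into \eqref{three}, we obtain on $\mathcal{A} \cap \mathcal{B}$
\[
  \sup_{\mathcal{C}^\star} L(\delta^\circ; G', \sigma') \le V(G, \sigma) + | E_0 ( \phi^\top \Xi \phi ) | + C \zeta + C / n.
\]

The right side is nonnegative, so we may drop the event and average over $Z_{\mathcal{V}}$ and $Z_{\mathcal{T}}$. The first term has mean $\sigma^2 + E_0 \Vert f - \phi \Vert^2$. The second has mean at most $2 N^{-1/2} E_0 \Vert \phi \Vert^2 \le C \gamma$. Now use \eqref{oracle} and average over $(z_i)_{i \in \mathcal{I}}$. With \eqref{reduction} this gives
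\[
  R(\hat{Y}_0) \le R^\star_{n - 2N + 1} + C \gamma \le R^\star_{n - 2N} + C \gamma.
\]

\section{Proof of Theorem \ref{theorem2}} \label{appendix:C}

Here $C$ denotes absolute constants. Let $\bar{S}$ and $\bar{K}$ be the analogues of $S$ and $K$ for all $n + 1$ subjects. Let $\alpha_-$ and $\alpha_+$ be the extreme eigenvalues of $Q = \bar{K}^{-1/2} \bar{S} \bar{K}^{-1/2}$, so that $\alpha_- K \preceq S \preceq \alpha_+ K$. We first show that, given the features,
\begin{equation} \label{spectral}
  E ( \alpha_+^2 / \alpha_- ) \le 1 + C (n / q')^{1/2}, \quad q' = q / \lambda_1.
\end{equation}

For a unit vector $u$, the variable $u^\top Q u$ is a weighted sum of independent $\chi^2_1$ variables. The weights sum to one and are at most $1 / q'$. By convexity in the weights, its moment generating function at $s < q'/2$ is at most $(1 - 2s / q')^{-q'/2}$. Its upper tail at $t > 1$ and its lower tail at $t < 1$ are thus at most $(t e^{1 - t})^{q'/2}$. A $1/4$-net of the sphere then shows that $D = \Vert Q - I \Vert_{\mathrm{op}}$ satisfies $(E D^8)^{1/8} \le C (n / q')^{1/2}$.

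If $\alpha_- \le t$ and $\alpha_+ \le 1 / t$, some point $u$ of a $t$-net of the sphere has $u^\top Q u \le 4t$. For small $t$ and $q' \ge 40 n$, it follows that
\[
  P( \alpha_- \le t ) \le (3 / t)^{n + 1} (4 e t)^{q'/2} + P( \alpha_+ > 1 / t ) \le C t^8.
\]
So $E \alpha_-^{-2} \le C$. Since $\alpha_+^2 / \alpha_- - 1 \le (3D + D^2) / \alpha_-$, the Cauchy--Schwarz inequality gives \eqref{spectral}. In particular $S \succ 0$ almost surely, so the minimum in \eqref{linear} is attained.

Next we construct a feasible pair. Split the $m$ subjects into $\mathcal{I}$ and $\mathcal{V}$ as in Appendix \ref{appendix:B}, and write the posterior mean of $\beta$ given the subjects in $\mathcal{I}$ as $W y_{\mathcal{I}}$. Define the $N \times m$ matrices
\[
  A^\circ = ( \widetilde{X} W, \ 0 ), \quad J = ( - X_{\mathcal{V}} W, \ I_N ).
\]
Let $\Lambda$ be the largest of the number one and the ratios
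\[
  \frac{\Vert \tilde{x}_j - A^\circ x_j \Vert^2}{\Vert J x_j \Vert^2}, \quad j = 1, \ldots, p,
  \qquad
  \frac{\Vert \widetilde{X} W_i \Vert^2}{\Vert X_{\mathcal{V}} W_i \Vert^2}, \quad i \in \mathcal{I},
\]
where $W_i$ is a column of $W$ and ratios $0/0$ are omitted. Then $A^\circ$ and $H^\circ = \Lambda J^\top J / N$ are feasible in \eqref{linear}.

Put $V = \tr(J K J^\top) / N$. By \eqref{conservative} and the optimality of $\hat{H}$, the average loss on the batch is
\[
  \frac{1}{N} \tr \{ (-\hat{A}, I) \bar{S} (-\hat{A}, I)^\top \}
  \le \alpha_+ L(\hat{A}; G, \sigma)
  \le \alpha_+ \tr(\hat{H} K)
  \le \frac{\alpha_+}{\alpha_-} \tr(H^\circ S)
  \le \frac{\alpha_+^2}{\alpha_-} \Lambda V.
\]
The product $\Lambda V$ depends only on the features. By \eqref{spectral}, it remains to bound its mean.

Condition on $X_{\mathcal{I}}$. In each ratio defining $\Lambda$, the numerator and denominator sum the squares of the same linear form over two independent sets of $N$ subjects. Each ratio is therefore distributed as $U / U'$, where $U$ and $U'$ are independent $\chi^2_N / N$ variables. Let $s = \lceil 2 \log(n + p) \rceil$, which is at most $N / 8$ when $c$ is small. In conditional $L^s$ norms,
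\[
  \Vert \Lambda - 1 \Vert_2 \le (n + p)^{1/s} \, \Vert U - U' \Vert_{2s} \, \Vert 1 / U' \Vert_{2s} \le C (s / N)^{1/2} \le C \gamma,
\]
where we used $\Vert 1 / U' \Vert_{2s} \le N / (N - 4s)$. Also $V$ is $\sigma^2$ plus a nonnegative quadratic form in normal variables, so $\Vert V \Vert_2 \le 3^{1/2} \Vert V \Vert_1$. Hence $E(\Lambda V \mid X_{\mathcal{I}}) \le (1 + C \gamma) E(V \mid X_{\mathcal{I}})$. Finally, $E V = R^\star_{n - 2N + 1} \le R^\star_{n - 2N}$.

\section{Proof of Proposition \ref{prop1}} \label{appendix:D}

Use $z_i$ and $f$ from Appendix \ref{appendix:B}. Let $M$ be the posterior covariance of $f$ after $i - 1$ subjects, and let $v = \sigma^2 + z_i^\top M z_i$. The normal updating formulas give
\[
  R^\star_{i-1} - R^\star_i = E ( \Vert M z_i \Vert^2 / v ).
\]
The oracle with $i$ subjects puts weight $a_i = z_0^\top M z_i / v$ on the last one. Its risk includes $\sigma^2$ times the expected sum of the squared weights, so by symmetry $\sigma^2 E a_i^2 \le R^\star_i / i$. Moreover $E a_i^2 = E ( \Vert M z_i \Vert^2 / v^2 )$.

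Given $M \ne 0$, let $\widetilde{E}$ denote expectation with the law of $z_i$ tilted by $\Vert M z_i \Vert^2$. Then $\widetilde{E} v \le \sigma^2 + 3 \tr M \le 3 \nu \sigma^2$. Jensen's inequality gives $\widetilde{E} v^{-2} \ge (\widetilde{E} v^{-1})^2 \ge \widetilde{E} v^{-1} / \widetilde{E} v$. Therefore
\[
  R^\star_{i-1} - R^\star_i \le 3 \nu \sigma^2 E a_i^2 \le 3 \nu R^\star_i / i.
\]
The result follows from $\prod_{i = m + 1}^n (1 + 3 \nu / i) \le (n / m)^{3 \nu}$.

\section{Proof of Theorem \ref{theorem3} and Corollary \ref{cor1}} \label{appendix:E}

Consider a regression with features $z_i \sim N(0, I_{2n})$, unit noise variance, and independent coefficient vectors $f_1, \ldots, f_q \sim N(0, \Omega)$. Take $\Omega = (I + \rho U) / (2n)$ with $0 < \rho \le 1$, where $U$ is a uniformly rotated symmetric matrix with $n$ eigenvalues equal to $1$ and $n$ equal to $-1$. We show that every predictor has regret $R(\hat{Y}_0) - R^\star_n$ at least $\rho^2 / 40$ on average over $U$.

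Let $Z$ be the $n \times 2n$ training design and $\Pi$ the projection onto its null space. Averaged over $U$, the joint law of $(f_1, \ldots, f_q)$ is orthogonally invariant. Applying the reflection $I - 2 \Pi$ to every $f_k$ thus preserves this law and leaves the data unchanged. Hence $\Pi E(f_k \mid \text{data}) = 0$.

The oracle estimate is $f_k^\star = \Omega Z^\top K^{-1} y_k$, where now $K = I + Z \Omega Z^\top \preceq I + Z Z^\top / n$. By the orthogonality of conditional expectations, the average regret is at least
\[
  E \Vert f_1^\star - E(f_1 \mid \text{data}) \Vert^2
  \ge E \Vert \Pi f_1^\star \Vert^2
  \ge \frac{\rho^2}{4 n^2} E \tr( \Pi U \Phi U ),
  \quad \Phi = Z^\top (I + Z Z^\top / n)^{-1} Z.
\]
For orthonormal $u$ and $w$, invariance together with $\tr U = 0$ and $U^2 = I$ gives
\[
  E (u^\top U w)^2 = \frac{2n}{(2n + 2)(2n - 1)} \ge \frac{1}{4n}.
\]
The ranges of $\Pi$ and $\Phi$ are orthogonal and $\Pi$ has rank $n$, so $E \tr(\Pi U \Phi U) \ge E \tr \Phi / 4$. By the Cauchy--Schwarz inequality over the eigenvalues of $Z Z^\top$,
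\[
  E \tr \Phi \ge \frac{(E \tr Z Z^\top)^2}{E \tr Z Z^\top + n^{-1} E \tr \{ (Z Z^\top)^2 \}} = \frac{4 n^4}{8 n^2 + 2n} \ge \frac{2 n^2}{5}.
\]
This proves the bound $\rho^2 / 40$. Taking $\rho = 1$ gives part (b).

For part (a), take $\rho = 1 / (8 \ell)$ and divide the $2n$ coordinates into $\ell$ blocks of size at most $\lceil 2n / \ell \rceil$. Form a list consisting of the coordinate vectors and all vectors that equal $\pm 1$ on one block or on the union of two blocks, and zero elsewhere. Normalize them, and repeat some if necessary, to obtain unit vectors $v_1, \ldots, v_p$. We claim that $I + \rho U$ always lies in the cone generated by the $v_j v_j^\top$.

We use a device of \citet{krivine1979}. Let $O$ be symmetric with zero diagonal and $\Vert O \Vert_{\mathrm{op}} \le 1/2$. The operator norm is submultiplicative for entrywise products, so the entrywise sine of $\pi O / 2$ has norm at most $\sinh(\pi / 4) < 1$. Adding $I$ to it gives a correlation matrix. The vector of signs of a normal vector with this correlation matrix has covariance $I + O$. Thus $I + O$ is a mixture of outer products of sign vectors.

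For blocks $a \le b$, let $I^{ab}$ be the identity on their union. Let $O^{ab}$ retain the off-diagonal entries of $U$ with one index in $a$ and the other in $b$, so that $\Vert O^{ab} \Vert_{\mathrm{op}} \le 2$. Each $I^{ab} + 2 \ell \rho O^{ab}$ then lies in the cone, and
\[
  I + \rho U = \frac{1}{2 \ell} \sum_{a \le b} ( I^{ab} + 2 \ell \rho O^{ab} ) + \Big\{ \frac{I}{2} + \rho \, \mathrm{diag}(U) \Big\}.
\]
The last term is diagonal and nonnegative, which proves the claim.

We can therefore write $\Omega = \sum_j \theta_j v_j v_j^\top$ with $\theta_j \ge 0$ and $\sum_j \theta_j = \tr \Omega = 1$. Set $X_{ij} = z_i^\top v_j$ and $G_j = N(0, \theta_j)$. The matrix $\Gamma = (v_j^\top v_{j'})$ does not depend on $U$, and $f_k = \sum_j B_{jk} v_j$ follows the model above. This proves part (a).

In Corollary \ref{cor1}, sufficiency is Theorem \ref{theorem1} with $n' = n - 2N$. For necessity, suppose that $\log p \ge \alpha n$ along a subsequence, for some $\alpha > 0$. Part (a) applies for large $n$ with $\ell = \lceil 4 / \alpha \rceil$. Its priors lie in $\mathcal{G}_1$, because $\sum_j (e^{\theta_j / 2} - 1) \le 1$. For these priors, Proposition \ref{prop1} gives $R^\star_{n'} - R^\star_n \le 2 \{ (n / n')^6 - 1 \} \to 0$. The regret relative to $R^\star_{n'}$ therefore stays bounded away from zero.

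\section{Proof of Theorem \ref{theorem4}} \label{appendix:F}

Form $a = \lfloor p^{1/600} \rfloor$ disjoint blocks of $g = \lfloor p / a \rfloor$ features. Put $\mu^2 = \log p / (4n)$ and $\varrho = 1 / (a \mu^2)$, so that $\mu \to 0$ and $q \varrho \to 0$. In each block, choose one eligible feature uniformly at random. Its effect on an outcome is $\mu$ or $-\mu$ with probability $\varrho / 2$ each, and zero otherwise. All other features have no effect. Each such prior lies in $\mathcal{G}_1$, because $(\cosh \mu - 1) / \mu^2 \le 1$. For a column $\beta$ of $B$, the variable $\Vert \beta \Vert^2$ has mean one and variance at most $\mu^2$.

The oracle knows the eligible features. Using $\lceil n/2 \rceil$ subjects, it can round $x_j^\top y / \Vert x_j \Vert^2$ to the nearest of $0$ and $\pm \mu$ for each of them. Given $\beta$ and $x_j$ with $\Vert \beta \Vert^2 \le 3$ and $\Vert x_j \Vert^2 \ge n / 4$, this statistic is normal with mean $\beta_j$ and variance at most $16 / n$. It is then rounded incorrectly with probability at most $2 p^{-1/512}$. By a union bound over the $a$ eligible features, $\beta$ is recovered exactly with probability tending to one. Projecting the estimate onto the ball of radius two makes its squared error uniformly integrable. Hence $R^\star_{\lceil n/2 \rceil} \to 1$.

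Now consider any predictor, and average over the choice of eligible features. Its risk is at least one plus the sum over blocks of the Bayes errors for estimating that block of a column $\beta$. To bound one such error from below, reveal all other entries of $B$. With probability at least $1 - q \varrho$, the block is zero in every other column. In that case its eligible feature $j^\star$ is still uniformly distributed, and the only relevant observation is $y = \beta_{j^\star} x_{j^\star} + e \in \mathbb{R}^n$.

Let $\omega_j$ be the posterior probability that $\beta_j \ne 0$. Comparison with the hypothesis that the block is zero gives $\omega_j \le g^{-1} \exp( \mu | x_j^\top y | )$. Given $\beta_{j^\star} \ne 0$, we have $\mu | x_{j^\star}^\top y | = \{ 1/4 + o_P(1) \} \log p$, so $\omega_{j^\star} \to 0$ in probability. The expected squared norm of the posterior mean of the block is therefore at most
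\[
  \mu^2 \sum_j E \omega_j^2 = \mu^2 \varrho \, E( \omega_{j^\star} \mid \beta_{j^\star} \ne 0 ) = o(\mu^2 \varrho).
\]
Each block thus has Bayes error at least $\{ 1 - o(1) \} \mu^2 \varrho$. Summing over the $a$ blocks shows that the average risk is at least $2 - o(1)$, which proves the theorem.

\end{appendices}

\end{document}
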